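# Polynomial-Time Reinforcement Learning when Every Policy Has Linear Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Markov decision process can be learned online in polynomial time whenever the action values of every policy are linear in known features. Earlier learners for this setting needed resets, deterministic dynamics, or an optimization step with no known efficient implementation. The main step is a forecast theorem. If predictions of a trajectory's earlier features pass a short list of moment tests, then the predictions made at states where the action matters are rewards that linear regression can optimize. The learner does not need to know which states these are. The resulting algorithm requires only the differences between action values to be linear, and it tolerates inverse-polynomial misspecification.

## 1 Introduction

Policy iteration with linear function approximation rests on a simple premise: whichever policy is evaluated, its action values lie in the span of the features. This premise is called *linear $Q^\pi$-realizability*. It permits efficient learning if a simulator can return to previously visited states (Yin et al., 2022). Without a simulator, polynomially many episodes still suffice (Weisz et al., 2023). Whether polynomial *time* suffices was left open by that work, and has since been answered only in special cases (Mhammedi, 2024; Ke et al., 2026).

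Here we answer the question in general. The difficulty lies in exploration. The assumption concerns the true reward, so an exploration bonus need not have linear values. Bonuses confined to states where the action matters do have linear values, but these states are determined by rewards that the learner has yet to reach. We overcome this difficulty in three steps.

**Forecast theorem.** We construct polynomially many candidate rewards, each attached to a sampled state. Those attached to states where the action matters can be optimized by regression.

**Covering an unobserved objective.** By optimizing every candidate, we find a few policies that together reach the unexplored, relevant states as well as any policy confined to explored actions.

**Polynomial-time learning.** Repeating this construction layer by layer yields a near-optimal policy. The running time does not depend on the number of states, and the number of episodes does not depend on the number of actions either.

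## 2 Preliminaries

We consider an episodic Markov decision process (MDP) with horizon $H$. Its state space is finite but arbitrarily large, and is partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$. The first state is drawn from a fixed distribution. The action set $\mathcal A$ is finite. We name an arbitrary action $0$ and write $\pi_0$ for the policy that always plays it.

Rewards are nonnegative and sum to at most $1$ along any trajectory from any state. Rewards in $[0,1]$ take this form after division by $H$. Policies are Markov and may be randomized. We write $J(\pi)$ for the expected return, $V^\pi$ and $Q^\pi$ for the value functions, and $\pi^*$ for a policy that is optimal at every state.

The learner runs episodes from the initial distribution. It observes the rewards, and the features of all actions at the states it visits. It cannot reset to an intermediate state.

For a function $X$ of the trajectory from layer $t$ onward, define its *gap*
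$$\Delta_t^\pi[X](s,a)=\mathbb E_\pi[X\mid s_t=s,a_t=a]-\mathbb E_\pi[X\mid s_t=s,a_t=0].$$
The gap of the return is $\Delta^\pi(s,a)=Q^\pi(s,a)-Q^\pi(s,0)$, which lies in $[-1,1]$.

**Assumption 1 (Linear gaps).** *The features $\phi(s,a)\in\mathbb R^d$ satisfy $\|\phi\|\le1$ and $\phi(s,0)=0$. For every policy $\pi$ and layer $h$ there is a vector $\theta_h^\pi$, of norm at most a known $B\ge1$, such that*
$$|\Delta^\pi(s,a)-\langle\phi(s,a),\theta_h^\pi\rangle|\le\zeta\qquad\text{for all }s\in\mathcal S_h,\ a\in\mathcal A.$$

We write $\Delta^*$ and $\theta_h^*$ when $\pi=\pi^*$. Linear $Q^\pi$-realizability implies Assumption 1 (Corollary 1). It is enough to make the assumption for deterministic policies, since the values of a randomized policy are averages of theirs.

We will use the performance difference identity (Kakade & Langford, 2002), which holds for any reward and any starting distribution:
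$$J(\pi)-J(\pi')=\sum_t\mathbb E_\pi\big[Q^{\pi'}(s_t,a_t)-V^{\pi'}(s_t)\big].\tag{1}$$

The algorithm has an accuracy $\eta\ge\zeta$, a ridge $\lambda=\eta^2/B^2$, a threshold $\beta$, size bounds $m$ and $K$, and a sample size $N$. Their values are given in Appendix A. The bound $K$ depends only logarithmically on $1/\eta$, so an error of the form $K^c\sqrt\eta$ can be made small. The notation $O(\cdot)$ hides absolute constants, and $\|v\|_Z^2=v^\top Zv$.

### 2.1 Forecasts in $\mathbb R^D$

Let $\mathcal B$ be the centred ball of radius $R$ in $\mathbb R^D$. A *test* is any function $\tau:\mathcal B\to[-1,1]$. At each time $n=1,\dots,N$, a forecaster sees $x_n\in\mathbb R^d$ with $\|x_n\|\le1$, announces a distribution $q_n$ on $\mathcal B$, and then sees $Y_n\in\mathcal B$. The following is a form of defensive forecasting (Vovk et al., 2005).

**Proposition 1.** *Given $L$ efficiently computable tests, there is a deterministic polynomial-time forecaster, with each $q_n$ uniform on $N$ points, such that for every sequence, every given test $\tau$ and every $\theta\in\mathbb R^d$,*
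$$\Big\|\frac1N\sum_{n=1}^N\langle\theta,x_n\rangle^2\,\mathbb E_{p\sim q_n}[\tau(p)(Y_n-p)]\Big\|\le4R\|\theta\|^2\sqrt{L/N}.$$

Proofs are collected in Appendix D.

## 3 The Space of Realizable Rewards

If all rewards vanish, Assumption 1 holds for every transition kernel. It therefore places no general restriction on the probability of reaching a set of states. We begin by identifying the quantities that it does restrict.

Statements that involve samples are made on an event $\mathcal E$, of probability at least $1-\delta$, on which all sample averages are accurate to within $\eta$. Appendix B defines this event.

### 3.1 Line Functions

Varying a policy at one state moves its value function along a line segment (Dadashi et al., 2019, Theorem 1). States in one layer cannot reach each other, so such variations can be made independently across the layer.

**Definition 1.** A *line function* at layer $h$ is a function on $\mathcal S_h$ of the form
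$$F(s)=\sum_a\alpha(a\mid s)\,g(s,a)\,\Delta^*(s,a),$$
where $\alpha(\cdot\mid s)$ is a distribution and $|g|\le1$. A function $G$ on the state-action pairs of a layer is *nearly linear* if $|G|\le2$ and $|G-\langle\phi,\theta\rangle|\le2\eta$ for some $\|\theta\|\le2B$.

**Lemma 1.** *If $F$ is a line function at layer $h$, then $\Delta_t^\pi[F(s_h)]$ is nearly linear for every policy $\pi$ and every $t<h$.*

This is a version of the lemma on admissible functions of Weisz et al. (2023). The multiplier $g$ is arbitrary, but the learner cannot evaluate $F$ because it does not know $\Delta^*$.

### 3.2 Designs and Probes

A vector $v$ is *new* for a list $v_1,\dots,v_k$ if $\|v\|_{Z^{-1}}>1$, where $Z=\lambda I+\sum_iv_iv_i^\top$. If $v$ is not new, then for every $p$,
$$\langle v,p\rangle\le\|p\|_Z\le\sqrt\lambda\,\|p\|+\Big(\sum_i\langle v_i,p\rangle^2\Big)^{1/2}.\tag{2}$$

Given $\Lambda\succeq\lambda I$, call an action *known* at $s$ if $\|\phi(s,a)\|_{\Lambda^{-1}}\le1$, and *unknown* otherwise. Action $0$ is always known. Set $w_\Lambda(s,a)=\|\phi(s,a)\|_{\Lambda^{-1}}^{-2}$ for unknown actions and $w_\Lambda(s,a)=0$ for known ones.

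At a state $s$, form a list by repeatedly appending the first unknown action whose feature vector is new, until none is left. The *selector* $\alpha_\Lambda(\cdot\mid s)$ is uniform on this list, and plays $0$ if the list is empty. Our exploration objective is the line function
$$F_\Lambda(s)=\sum_a\alpha_\Lambda(a\mid s)f(s,a),\qquad f=(\Delta^*)^2.$$

**Lemma 2.** *We have $0\le F_\Lambda\le1$, and $F_\Lambda(s)=0$ if every action is known at $s$. Every unknown action satisfies*
$$\Delta^*(s,a)\le\sqrt{mF_\Lambda(s)}+3\sqrt m\,\eta.$$

**Definition 2.** A *design* for layer $t$ consists of policies $\rho_1,\dots,\rho_k$, with $k\le K$, and matrices $\lambda I=\Lambda^0\preceq\dots\preceq\Lambda^k$, related as follows. Let $\nu_i$ be the law of $(s,a)$ when $\rho_i$ is run up to layer $t$ and $a\sim\alpha_{\Lambda^{i-1}}(\cdot\mid s)$. Let $w_i=w_{\Lambda^{i-1}}$. Then $\Lambda^i-\Lambda^{i-1}$ is the average of $w_i\phi\phi^\top$ over $N$ samples from $\nu_i$.

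Once a design is complete, we write $\Lambda_t$ for its last matrix and $\psi=\Lambda_t^{-1/2}\phi$. From then on, "known" at layer $t$ means $\|\psi\|\le1$. The design defines a regression operator and its residual:
$$\mathcal R_tG=\sum_{i=1}^k\mathbb E_{\nu_i}[w_i\psi G],\qquad \operatorname{res}_t(G)=\max_{(s,a)\text{ known}}\big|G(s,a)-\langle\psi(s,a),\mathcal R_tG\rangle\big|.$$

**Lemma 3.** *We have $w_i\|\psi\|\le1$, and $\operatorname{res}_t(G)\le2K\|G\|_\infty$ for every $G$. If $G$ is nearly linear, then $\operatorname{res}_t(G)\le14K^2\eta$.*

A *probe* of layer $t$ with continuation $\pi$ is the following episode. Choose $i\le k$ uniformly, draw $(s,a)\sim\nu_i$, and draw a uniform sign $\xi$. Play $a$ if $\xi=1$ and play $0$ otherwise. Then follow $\pi$. The *label* of the probe is $y=2k\xi\,w_i(s,a)\psi(s,a)$. If $k=0$, we run $\pi_0$ and set $y=0$. In either case $\|y\|\le2K$, and
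$$\mathbb E[yX]=\mathcal R_t\Delta_t^\pi[X]\tag{3}$$
for every function $X$ of the trajectory from layer $t$ onward.

### 3.3 Rewards and Their Defect

From here through Section 3.5, we fix a layer $h$ and suppose that all earlier layers have complete designs. A policy is *restricted* if it plays only known actions in those layers. For such a policy, let
$$z=\big(1,\psi(s_1,a_1),\dots,\psi(s_{h-1},a_{h-1})\big)\in\mathbb R^D,\qquad z^\pi=\mathbb E_\pi z.$$
Here $D=1+(h-1)d$ and $\|z\|^2\le H$.

A vector $u=(u_0,u_1,\dots,u_{h-1})$ defines an additive reward $\langle u,z\rangle$. The part collected after layer $t$ is $X_t^u=\sum_{t<j<h}\langle u_j,\psi(s_j,a_j)\rangle$.

**Definition 3.** The *defect* of $u$ is
$$\operatorname{def}(u)=\sup_{\pi\text{ restricted}}\ \max_{1\le t<h}\ \operatorname{res}_t\big(\Delta_t^\pi[X_t^u]\big),$$
with $\operatorname{def}=0$ when $h=1$.

The defect is a seminorm. Rewards of small defect can be optimized by policy search by dynamic programming (Bagnell et al., 2003).

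**Plan$(u)$.** For $t=h-1,\dots,1$:

1. Let $v_t$ be the average of $yX_t^u$ over $N$ probes of layer $t$, using the policy built so far as the continuation.
2. At each state of layer $t$, let the policy play a known action that maximizes $\langle\psi,u_t+v_t\rangle$.

**Lemma 4.** *We have $\operatorname{def}(u)\le4K^2\|u\|$ for every $u$. If Plan$(u)$ returns $\pi_u$, then every restricted $\pi$ satisfies*
$$\langle u,z^\pi\rangle\le\langle u,z^{\pi_u}\rangle+2H(\operatorname{def}(u)+\eta).$$

Line functions give rise to rewards of small defect. Set $R=2HK$ and generate a *labelled state* $(Y,s)$ as follows. Choose $t\in\{0,\dots,h-1\}$ uniformly. If $t=0$, run $\pi_0$ and set $y=1$. Otherwise probe layer $t$ with continuation $\pi_0$. Let $Y\in\mathbb R^D$ equal $hy$ in block $t$ and zero elsewhere, and let $s$ be the state reached in layer $h$. Then $\|Y\|\le R$. Define
$$u(F)=\mathbb E[YF(s)].$$

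**Lemma 5.** *For every line function $F$ at layer $h$ and every restricted $\pi$,*
$$\big|\mathbb E_\pi F(s_h)-\langle u(F),z^\pi\rangle\big|=O(K^3\eta),\qquad \operatorname{def}(u(F))=O(K^4\eta).$$

### 3.4 Realizable Rewards from Forecasts

We would like to call Plan on $u(F_\Lambda)$, but this vector depends on $\Delta^*$. We instead split it into pieces that can be computed.

Fix $\Lambda\succeq\lambda I$ and at most $3K$ tests, including the constant $1$ and the coordinates $p\mapsto p_j/R$. Draw $N$ labelled states $(Y_n,s^{(n)})$, and draw $a^{(n)}\sim\alpha_\Lambda(\cdot\mid s^{(n)})$. Run the forecaster of Proposition 1 with $x_n=\phi(s^{(n)},a^{(n)})$. We call this a *forecasting pass*.

Let $\widehat{\mathbb E}$ denote the average over a uniform index $n$ and a forecast $p\sim q_n$. Inside this average, $f$ stands for $f(s^{(n)},a^{(n)})$.

**Theorem 1 (Forecast theorem).** *A forecasting pass has the following properties.*

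*(i) For each test $\tau$ there is a line function $F_\tau$ with $|F_\tau|\le F_\Lambda$ and*
$$\big\|\widehat{\mathbb E}[f\,\tau(p)\,p]-u(F_\tau)\big\|=O(K^2\eta).$$
*For the constant test, $F_\tau=F_\Lambda$.*

*(ii) $\widehat{\mathbb E}[f\operatorname{def}(p)]=O(K^7\sqrt\eta)$.*

Part (ii) is easiest to see with the errors ignored. The rewards of zero defect form an unknown subspace $U$. Because the forecasts are tested against their own coordinates,
$$\widehat{\mathbb E}[f\,pp^\top]=\widehat{\mathbb E}[f\,Yp^\top].$$
The columns on the right lie in $U$ by Lemma 5. Hence $\widehat{\mathbb E}[f\langle v,p\rangle^2]=0$ for every $v\perp U$. The terms of this average are nonnegative, so *each* forecast made where $f>0$ lies in $U$.

### 3.5 Covering Consequences of Theorem 1

The learner cannot tell which forecasts have small defect, but there are only $N^2$ of them, and it can try them all.

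**Cover$(\Lambda)$.** Maintain a list of pairs $(\pi_i,\hat z_i)$, initially empty, and repeat:

1. Run a forecasting pass with the tests $1$, $p_j/R$ for each coordinate $j$, and $\operatorname{sign}\langle\hat z_i,p\rangle$ for each pair in the list.
2. For each forecast $p$, compute $\pi_p=\text{Plan}(p)$. Let $\hat z_p$ be the average of $z$ over $N$ episodes of $\pi_p$.
3. If some $\hat z_p$ is new for the vectors $\hat z_i$, append one such pair $(\pi_p,\hat z_p)$. Otherwise return the listed policies.

**Theorem 2.** *Cover$(\Lambda)$ returns at most $m$ restricted policies $\pi_i$, and every restricted $\pi$ satisfies*
$$\mathbb E_\pi F_\Lambda(s_h)\le\sum_i\mathbb E_{\pi_i}F_\Lambda(s_h)+\beta.$$

The best listed policy is thus within a factor $m$ of optimal, up to an additive $\beta$, for an objective that is never observed. This factor is the same in every layer, so it does not compound over the horizon.

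### 3.6 Learning in Polynomial Time

The full algorithm builds one design per layer and then optimizes the true reward.

**Learn.** For $h=1,\dots,H$, start with $\Lambda=\lambda I$ and repeat:

1. Call Cover$(\Lambda)$.
2. For each returned $\pi_i$, run $N$ episodes up to layer $h$ and draw the action there from $\alpha_\Lambda$. Let $G_i$ be the average of $w_\Lambda\phi\phi^\top$.
3. If $\operatorname{tr}(\Lambda^{-1}G_i)\ge\beta$ for some $i$, append one such $\pi_i$ to the design and replace $\Lambda$ by $\Lambda+G_i$. Otherwise the design of layer $h$ is complete.

Finally, build $\hat\pi$ for $t=H,\dots,1$. Let $v_t$ be the average of $y\sum_{j\ge t}r_j$ over $N$ probes of layer $t$ with continuation $\hat\pi$, where $r_j$ is the reward received in layer $j$. In layer $t$, let $\hat\pi$ play a known action that maximizes $\langle\psi,v_t\rangle$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$, and suppose that Assumption 1 holds with $\zeta\le(\varepsilon/(2dHB))^C$. With probability at least $1-\delta$, Learn returns a policy with*
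$$J(\hat\pi)\ge J(\pi^*)-\varepsilon.$$
*It uses $\operatorname{poly}(d,H,B,1/\varepsilon,\log(1/\delta))$ episodes and $|\mathcal A|\cdot\operatorname{poly}(d,H,B,1/\varepsilon,\log(1/\delta))$ arithmetic operations.*

**Corollary 1.** *Consider known $d$-dimensional features of norm at most $1$, with parameters of norm at most $B$.*

*(i) If $Q^\pi$ is linear in each layer for every policy, the guarantee of Theorem 3 holds.*

*(ii) If $V^\pi$ is linear in each layer for every policy, it holds with an additional polynomial dependence on $|\mathcal A|$.*

## 4 Related Work

**Linear values for all policies.** Du et al. (2020) and Lattimore et al. (2020) studied this assumption and its sensitivity to misspecification. Yin et al. (2022) gave efficient algorithms that use resets. Weisz et al. (2023) proved polynomial sample complexity online, using a nonconvex optimistic program. Mhammedi (2024) replaced that program by a cost-sensitive classification oracle, which can be implemented efficiently when $d$ is constant. Ke et al. (2026) obtained an efficient algorithm for deterministic dynamics. Theorem 3 allows stochastic dynamics and growing dimension, and uses no oracle. We borrow three devices from Weisz et al.: functions bounded by action gaps, a default action, and outer products of features as a way to handle an unknown parameter.

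**Other linear models.** Linear MDPs are efficiently learnable (Jin et al., 2020) and are a special case of our setting. Efficient algorithms are also known under linear Bellman completeness (Golowich & Moitra, 2024; Mhammedi et al., 2026; arXiv:2612.08768). That condition neither implies nor follows from $Q^\pi$-realizability (Zanette et al., 2020). If only the optimal values are linear, learning is computationally hard unless NP = RP (Kane et al., 2022).

**Policy covers and forecasting.** Building spanning sets of policies by layerwise policy search follows Mhammedi et al. (2023). Predicting the past from the present is used for exploration in block MDPs, with a realizable predictor class (Du et al., 2019; Misra et al., 2020). Our forecasts need not approximate the true conditional mean. Proposition 1 combines defensive forecasting with expected variational inequalities (Zhang et al., 2025), as in Farina & Perdomo (2026), and we claim no novelty for it. The new ingredients are Theorems 1 and 2.

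## 5 Discussion and Concluding Remarks

We have shown that linear values for all policies suffice for efficient online learning. The learner never determines which states matter. It relies on the fact that self-consistent forecasts are realizable rewards at those states.

The polynomial in Theorem 3 has a very large degree, which we have not tried to reduce. In both sample complexity and tolerance to misspecification, the inefficient algorithm of Weisz et al. (2023) remains much better. It is open whether an efficient learner can match it, or attain $\sqrt T$ regret over $T$ episodes. Our algorithm also enumerates actions, and we do not know whether a linear optimization oracle over actions would be enough.

## References

- Bagnell, J. A., Kakade, S., Ng, A., and Schneider, J. Policy search by dynamic programming. *NeurIPS*, 2003.
- *Computationally efficient reinforcement learning under linear Bellman completeness.* arXiv:2612.08768, 2026.
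- Dadashi, R., Ali Taïga, A., Le Roux, N., Schuurmans, D., and Bellemare, M. G. The value function polytope in reinforcement learning. *ICML*, 2019.
- Du, S., Krishnamurthy, A., Jiang, N., Agarwal, A., Dudík, M., and Langford, J. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.
- Du, S., Kakade, S., Wang, R., and Yang, L. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- Farina, G. and Perdomo, J. C. Defensive generation. Preprint, 2026.
- Golowich, N. and Moitra, A. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. *COLT*, 2024.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
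- Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.
- Ke, Y., Zhang, Z., and Wang, R. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. 2026.
- Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- Mhammedi, Z. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. arXiv:2409.04840, 2024.
- Mhammedi, Z., Block, A., Foster, D., and Rakhlin, A. Efficient model-free exploration in low-rank MDPs. *NeurIPS*, 2023.
- Mhammedi, Z., Rakhlin, A., and Okolo, N. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.
- Misra, D., Henaff, M., Krishnamurthy, A., and Langford, J. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.
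- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.
- Weisz, G., György, A., and Szepesvári, C. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.
- Yin, D., Hao, B., Abbasi-Yadkori, Y., Lazić, N., and Szepesvári, C. Efficient local planning with linear function approximation. *ALT*, 2022.
- Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.
- Zhang, B. H., Anagnostides, I., Tewolde, E., Berker, R. E., Farina, G., Conitzer, V., and Sandholm, T. Expected variational inequalities. *ICML*, 2025.

# Appendix

## A Details of the Parameters

Let $P=2dHB/\varepsilon$. For a sufficiently small absolute constant $c_0>0$, set
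$$\eta=c_0P^{-73},\qquad\lambda=\eta^2/B^2,\qquad m=\lceil2dH\log_2(2H/\lambda)\rceil,$$
$$\beta=\Big(\frac{\varepsilon}{4Hm}\Big)^2,\qquad K=\Big\lceil\frac{2d}\beta\log_2\frac{2H}{\beta\lambda}\Big\rceil,\qquad N=\lceil B^4\eta^{-3}\log(4/\delta)\rceil.$$

Each of $H$, $D$, $m$, $1/\varepsilon$ and $1/\beta$ is at most $K$, and $R\le2K^2$. Moreover $K=O(P^4\log^3(P/\eta))$, so
$$K^{18}\eta=O\big(c_0P^{-1}\log^{54}(P^{74}/c_0)\big).$$
By the choice of $c_0$, we may therefore assume that $K^{18}\eta$ is smaller than any given absolute constant. Since $P\ge2$, a large enough $C$ in Theorem 3 ensures $\zeta\le\eta$.

We count real arithmetic operations, comparisons and scalar square roots. An inverse Cholesky factor may be used in place of $\Lambda_t^{-1/2}$, since this changes $\psi$ only by an orthogonal map. Ties are broken in a fixed order, and unfinished episodes are completed with action $0$.

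## B Notation for the Proofs

We abbreviate $\Delta_t^\pi[F(s_h)]$ to $\Delta_t^\pi[F]$ and $\mathbb E_\pi F(s_h)$ to $\mathbb E_\pi F$. We put $\eta_1=14K^2\eta$.

An average of $N$ successive random vectors is *accurate* if it is within $\eta$ of the average of their conditional means given the past. The event $\mathcal E$ states that all of the following averages are accurate:

- **(a)** each matrix $\Lambda^{-1/2}G_i\Lambda^{-1/2}$ in Learn, in Frobenius norm, with the value of $\Lambda$ at the time of sampling;
- **(b)** each vector $v_t$ in Plan and Learn;
- **(c)** each vector $\hat z_p$ in Cover;
- **(d)** the vector $\widehat{\mathbb E}[f\tau(p)Y]$, for each test of each forecasting pass.

The averages in (d) appear only in the analysis.

## C Supplementary Results

**Lemma 6.** *Let $G_1,\dots,G_k$ be positive semidefinite $n\times n$ matrices of trace at most $H$, and let $Z_i=\lambda I+\sum_{j\le i}G_j$. If $\operatorname{tr}(Z_{i-1}^{-1}G_i)\ge b$ for all $i$, where $0<b\le1$, then*
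$$k\le\frac{2n}b\log_2\frac{2H}{b\lambda}.$$

*Proof.* Each step multiplies the determinant by at least $1+b\ge2^b$. Bounding the last determinant through its trace gives $2^{bk}\le(1+kH/(n\lambda))^n$. With $x=bk/n$, this implies
$$2^x\le(1+x)\frac H{b\lambda}\le2^{x/2}\,\frac{2H}{b\lambda}.$$
Solving for $x$ proves the claim. ∎

Taking $b=1$ shows that the lists in the selector and in Cover have length at most $m$. In particular, Cover uses at most $1+D+m\le3K$ tests. Taking $b=\beta$ shows that each design has at most $K$ policies. These bounds hold whether or not $\mathcal E$ occurs.

**Lemma 7.** *Learn uses $O(K^4N^3)$ episodes, and $\Pr(\mathcal E)\ge1-\delta$.*

*Proof.* There are at most $H(K+1)$ calls to Cover, each with at most $m+1$ passes. A pass produces $N^2$ forecasts, and each forecast leads to at most $H$ averages. Hence $\mathcal E$ involves $O(K^4N^2)$ averages, each over $N$ episodes.

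Every summand has norm at most $4K^4$. For Hilbert-space martingale differences of norm at most $b$, the average of $N$ terms has norm above $\eta$ with probability at most $2\exp(-N\eta^2/(2b^2))$ (Pinelis, 1994, Theorem 3.5). We apply this with $b=8K^4$. Since $K^8\le\eta^{-1/2}$, each average fails to be accurate with probability at most
$$2\exp\big(-B^4\eta^{-1/2}\log(4/\delta)/128\big).$$
The logarithm of the number of averages is $O(\log(B/\eta)+\log\log(4/\delta))$. A union bound completes the proof when $c_0$ is small. ∎

## D Proofs

**Proof of Proposition 1.** Write $\boldsymbol\tau(p)\in[-1,1]^L$ for the vector of tests. The forecaster maintains the tensor
$$T_n=\sum_{i\le n}\mathbb E_{p\sim q_i}\big[(Y_i-p)\otimes\boldsymbol\tau(p)\otimes x_i\otimes x_i\big].$$
Tensors are given the Euclidean norm. Each summand has norm at most $c=2R\sqrt L$.

Given $x_n$, define $S(p)\in\mathbb R^D$ by
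$$\langle S(p),v\rangle=\langle T_{n-1},v\otimes\boldsymbol\tau(p)\otimes x_n\otimes x_n\rangle.$$
Then $\|S(p)\|\le b:=\sqrt L\,\|T_{n-1}\|$. If $b=0$, forecast $0$. Otherwise let $p^1=0$, and let $p^{j+1}$ be the projection of $p^j+\gamma S(p^j)$ onto $\mathcal B$, where $\gamma=R/(b\sqrt N)$. For every $y\in\mathcal B$,
$$\|p^{j+1}-y\|^2\le\|p^j-y\|^2-2\gamma\langle S(p^j),y-p^j\rangle+\gamma^2b^2.$$
Let $q_n$ be uniform on $p^1,\dots,p^N$. Summing over $j$ gives
$$\mathbb E_{p\sim q_n}\langle S(p),y-p\rangle\le Rb/\sqrt N.$$
Taking $y=Y_n$, we obtain
$$\|T_n\|^2\le\|T_{n-1}\|^2+c\|T_{n-1}\|/\sqrt N+c^2.$$
By induction, $\|T_n\|\le2c\sqrt n$ for all $n\le N$. The claim follows by selecting the slice of $T_N/N$ that corresponds to $\tau$ and contracting it with $\theta\otimes\theta$. ∎

**Proof of Lemma 1.** Define two policies $\pi^+$ and $\pi^-$ that follow $\pi$ before layer $h$ and $\pi^*$ after it. In layer $h$, the policy $\pi^\pm$ draws $a\sim\alpha(\cdot\mid s)$, plays it with probability $(1\pm g(s,a))/2$, and otherwise plays $0$. For $s\in\mathcal S_h$,
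$$V^{\pi^\pm}(s)=Q^*(s,0)+\sum_a\alpha(a\mid s)\frac{1\pm g(s,a)}2\Delta^*(s,a).$$
Thus $F=V^{\pi^+}-V^{\pi^-}$ on this layer. The rewards before layer $h$ cancel, so $\Delta_t^\pi[F]=\Delta^{\pi^+}-\Delta^{\pi^-}$ on layer $t$. Assumption 1, applied to both terms, gives the result. ∎

**Proof of Lemma 2.** The first claims follow from $|\Delta^*|\le1$ and $\Delta^*(s,0)=0$. Let $a_1,\dots,a_k$ be the selector's list at $s$, so that $k\le m$. No unknown action is new for this list. Hence (2), with $p=\theta_h^*$, gives
$$\Delta^*(s,a)\le\eta+\sqrt\lambda B+\Big(\sum_i\langle\phi(s,a_i),\theta_h^*\rangle^2\Big)^{1/2}\le2\eta+\sqrt m\,\eta+\Big(\sum_if(s,a_i)\Big)^{1/2}.$$
The last sum is at most $mF_\Lambda(s)$. ∎

**Proof of Lemma 3.** Since $\Lambda_t\succeq\Lambda^{i-1}$, we have $\|\psi\|\le\|\phi\|_{(\Lambda^{i-1})^{-1}}$. The definition of $w_i$ then gives $w_i\|\psi\|\le1$. It follows that $\|\mathcal R_tG\|\le K\|G\|_\infty$ and $\operatorname{res}_t(G)\le2K\|G\|_\infty$.

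By (a), and because $\|\Lambda_t^{-1/2}(\Lambda^{i-1})^{1/2}\|_{\rm op}\le1$,
$$\sum_i\mathbb E_{\nu_i}[w_i\psi\psi^\top]=I-\lambda\Lambda_t^{-1}+E,\qquad\|E\|_{\rm op}\le K\eta.$$
Let $G=\langle\phi,\theta\rangle+e$ be nearly linear, and put $\vartheta=\Lambda_t^{1/2}\theta$. Then
$$\mathcal R_tG-\vartheta=-\lambda\Lambda_t^{-1/2}\theta+E\vartheta+\mathcal R_te.$$
Let $r$ be the norm of the left side. As $\|\vartheta\|\le2K+r$ and $\sqrt\lambda\|\theta\|\le2\eta$,
$$r\le2\eta+K\eta(2K+r)+2K\eta.$$
Since $K\eta\le1/2$, we get $r\le12K^2\eta$. On known pairs $\|\psi\|\le1$, so $\operatorname{res}_t(G)\le r+2\eta\le\eta_1$. ∎

**Proof of Lemma 4.** Under a restricted continuation, $|X_t^u|\le\sqrt H\|u\|$. Lemma 3 therefore gives $\operatorname{def}(u)\le4K\sqrt H\|u\|\le4K^2\|u\|$.

For the reward $u$, the gap of $\pi_u$ in layer $t$ is $\langle\psi,u_t\rangle+\Delta_t^{\pi_u}[X_t^u]$. By (3) and (b), it differs from $\langle\psi,u_t+v_t\rangle$ by at most $\operatorname{def}(u)+\eta$ on known pairs. No known action thus has advantage greater than $2(\operatorname{def}(u)+\eta)$ with respect to $\pi_u$. Now apply (1). ∎

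**Proof of Lemma 5.** Write $u=u(F)$. By (3),
$$u_0=\mathbb E_{\pi_0}F,\qquad u_t=\mathcal R_t\Delta_t^{\pi_0}[F].$$
By Lemmas 1 and 3,
$$\big|\langle u_t,\psi\rangle-\Delta_t^{\pi_0}[F]\big|\le\eta_1\quad\text{on known pairs.}\tag{4}$$
Identity (1), for the terminal reward $F$ and $\pi'=\pi_0$, reads
$$\mathbb E_\pi F=\mathbb E_{\pi_0}F+\sum_{t<h}\mathbb E_\pi\Delta_t^{\pi_0}[F](s_t,a_t).$$
Together with (4), this proves the first claim with error $H\eta_1$.

The same identity, started after an arbitrary pair $(s,a)$ of layer $t$, gives
$$\mathbb E_\pi[F\mid s,a]-\mathbb E_{\pi_0}[F\mid s,a]=\mathbb E_\pi\Big[\sum_{t<j<h}\Delta_j^{\pi_0}[F](s_j,a_j)\,\Big|\,s,a\Big].$$
By (4), the right side is within $H\eta_1$ of $\mathbb E_\pi[X_t^u\mid s,a]$. Subtracting the case $a=0$ yields
$$\big\|\Delta_t^\pi[X_t^u]-\big(\Delta_t^\pi[F]-\Delta_t^{\pi_0}[F]\big)\big\|_\infty\le2H\eta_1.$$
Both gaps of $F$ are nearly linear, and $\operatorname{res}_t$ is a seminorm. Lemma 3 gives
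$$\operatorname{def}(u)\le2\eta_1+4KH\eta_1=O(K^4\eta).\qquad∎$$

**Proof of Theorem 1.** (i) Apply Proposition 1 with $\theta=\theta_h^*$. Its right side is at most $4R\eta$ by the choice of $N$. Since $|f-\langle\phi,\theta_h^*\rangle^2|\le3\eta$ and $\|Y-p\|\le2R$,
$$\big\|\widehat{\mathbb E}[f\tau(p)(Y-p)]\big\|\le10R\eta.\tag{5}$$

Let $g_n(s,a)\in[-1,1]$ be the mean of $\tau$ under the forecast that would be announced at time $n$ on seeing $\phi(s,a)$. This function is determined by the past. Given $s^{(n)}$, the action $a^{(n)}$ is independent of $Y_n$. The conditional mean of the $n$th term of $\widehat{\mathbb E}[f\tau(p)Y]$ is therefore $u(F_n)$, where
$$F_n(s)=\sum_a\alpha_\Lambda(a\mid s)\,g_n(s,a)\,f(s,a).$$

Put $F_\tau=\frac1N\sum_nF_n$. This is a line function, with multiplier $\frac1N\sum_ng_n\Delta^*$. It satisfies $|F_\tau|\le F_\Lambda$, and it equals $F_\Lambda$ when $\tau=1$. By (d) and the linearity of $u(\cdot)$,
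$$\big\|\widehat{\mathbb E}[f\tau(p)Y]-u(F_\tau)\big\|\le\eta.$$
Combining this with (5) proves (i). Although $F_\tau$ depends on the samples, Lemma 5 applies to it, because that lemma holds for all line functions simultaneously.

(ii) Let $M=\widehat{\mathbb E}[f\,pp^\top]\succeq0$. Its $j$th column is $R\,\widehat{\mathbb E}[f\tau(p)p]$ for the test $\tau(p)=p_j/R$. By part (i) and Lemmas 4 and 5, every column has defect $O(K^6\eta)$.

For a forecast $p$, let $c_p=(M+\eta I)^{-1}p$, so that $p=Mc_p+\eta c_p$. Since the defect is a seminorm,
$$\operatorname{def}(p)\le O(K^6\eta)\|c_p\|_1+4K^2\eta\|c_p\|=O(K^6\sqrt D\,\eta)\,\|c_p\|.$$
By the Cauchy–Schwarz inequality and $0\le f\le1$,
$$\big(\widehat{\mathbb E}[f\|c_p\|]\big)^2\le\widehat{\mathbb E}[f\|c_p\|^2]=\operatorname{tr}\big(M(M+\eta I)^{-2}\big)\le D/\eta.$$
Hence $\widehat{\mathbb E}[f\operatorname{def}(p)]=O(K^6D\sqrt\eta)=O(K^7\sqrt\eta)$. ∎

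**Proof of Theorem 2.** The bound on the length of the list is given by Lemma 6. Consider the last forecasting pass, and let $\pi$ be restricted. By Lemma 5 and Theorem 1(i) for the constant test,
$$\mathbb E_\pi F_\Lambda\le\widehat{\mathbb E}[f\langle p,z^\pi\rangle]+O(K^3\eta).\tag{6}$$

In this pass no $\hat z_p$ is new. Using Lemma 4, then (c), then (2), every forecast satisfies
$$\begin{aligned}
\langle p,z^\pi\rangle&\le\langle p,\hat z_p\rangle+R\eta+2H(\operatorname{def}(p)+\eta)\\
&\le\sum_i|\langle p,\hat z_i\rangle|+2R\eta+2H(\operatorname{def}(p)+\eta).
\end{aligned}$$
Multiply by $f\ge0$ and average. With (6) and Theorem 1(ii), this gives
$$\mathbb E_\pi F_\Lambda\le\sum_i\widehat{\mathbb E}\big[f|\langle p,\hat z_i\rangle|\big]+O(K^8\sqrt\eta).\tag{7}$$

Fix $i$ and let $\tau(p)=\operatorname{sign}\langle\hat z_i,p\rangle$, which is one of the tests of this pass. Using (c), Theorem 1(i) and Lemma 5,
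$$\begin{aligned}
\widehat{\mathbb E}\big[f|\langle p,\hat z_i\rangle|\big]&=\big\langle\widehat{\mathbb E}[f\tau(p)p],\hat z_i\big\rangle\\
&\le\langle u(F_\tau),z^{\pi_i}\rangle+O(K^3\eta)\\
&\le\mathbb E_{\pi_i}F_\tau+O(K^3\eta)\ \le\ \mathbb E_{\pi_i}F_\Lambda+O(K^3\eta).
\end{aligned}$$
Substituting into (7) leaves a total error of $O(K^8\sqrt\eta)$. By Appendix A, this is at most $1/K\le\beta$. ∎

**Proof of Theorem 3.** We work on $\mathcal E$. Consider the last call to Cover in layer $h$, made with $\Lambda=\Lambda_h$.

An unknown action is new for the empty list, because $\Lambda\succeq\lambda I$. The selector therefore plays an unknown action whenever one exists. It follows that $\operatorname{tr}(\Lambda^{-1}G_i)$ is the empirical frequency with which $\pi_i$ reaches a state that has an unknown action. This frequency is below $\beta$. By (a), the corresponding probability is at most $\beta+\sqrt d\,\eta\le2\beta$. Lemma 2 and Theorem 2 now give
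$$\mathbb E_\pi F_{\Lambda_h}\le2m\beta+\beta\le3m\beta\tag{8}$$
for every $\pi$ that plays known actions before layer $h$.

Let $\bar\pi$ play, at each state, a known action that maximizes $Q^*$. If an optimal action $a^*$ is known at $s\in\mathcal S_h$, then $\bar\pi$ loses nothing there. Otherwise, since action $0$ is known, Lemma 2 gives
$$V^*(s)-Q^*(s,\bar\pi(s))\le\Delta^*(s,a^*)\le\sqrt{mF_{\Lambda_h}(s)}+3\sqrt m\,\eta.$$
By (1), Jensen's inequality and (8),
$$J(\pi^*)-J(\bar\pi)\le Hm\sqrt{3\beta}+3H\sqrt m\,\eta\le\varepsilon/2+O(K^2\eta).$$

The gap $\Delta^{\hat\pi}$ is nearly linear in every layer. By (3), (b) and Lemma 3, the final estimate $\langle\psi,v_t\rangle$ is within $\eta_1+\eta$ of it on known pairs. Since $\bar\pi$ plays known actions, (1) gives
$$J(\bar\pi)-J(\hat\pi)\le2H(\eta_1+\eta)=O(K^3\eta).$$
Adding the two bounds, and using $\varepsilon\ge1/K$ and Appendix A, we obtain $J(\pi^*)-J(\hat\pi)\le\varepsilon$.

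Lemma 7 bounds the failure probability and the number of episodes. Each policy is stored as at most $H$ vectors, together with the design matrices. Evaluating a policy or a selector at a state takes $|\mathcal A|\operatorname{poly}(m)$ operations. All remaining work is linear algebra and forecasting in polynomial dimension. ∎

**Proof of Corollary 1.** (i) If $Q^\pi(s,a)=\langle\varphi(s,a),\theta_h^\pi\rangle$, take $\phi(s,a)=(\varphi(s,a)-\varphi(s,0))/2$. Assumption 1 holds with norm bound $2B$ and $\zeta=0$.

(ii) Suppose that $V^\pi(s)=\langle\varphi(s),\theta_h^\pi\rangle$. Let $\pi^a$ play $a$ throughout layer $h$ and follow $\pi$ elsewhere. For $s\in\mathcal S_h$,
$$Q^\pi(s,a)=V^{\pi^a}(s)=\Big\langle\varphi(s)\otimes e_a,\ \sum_{b\in\mathcal A}\theta_h^{\pi^b}\otimes e_b\Big\rangle,$$
where $e_a$ is the standard basis vector of action $a$. Part (i) applies in dimension $d|\mathcal A|$, with norm bound $B\sqrt{|\mathcal A|}$. ∎
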